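# Combinatorial Semi-Bandits without Monotonicity or Independence: Tight Trade-offs between Regret and Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits whose rewards are Lipschitz but not monotone in the arm means. Arms may be correlated and probabilistically triggered, and the learner has only a standard offline approximation oracle. In this generality, the known frequentist algorithms either need a stronger oracle or incur $T^{2/3}$ regret.

We determine the optimal regret as a function of the number of oracle calls. It is governed by an exponent $p\in[1,2]$, which measures how sharply the optimal action's reward can peak at the true means. For $m$ arms, actions of size $K$ with $\log m\le K\le m/2$, a budget of $Q$ calls, and $T$ and $Q$ above polynomial thresholds, the minimax regret is
$$\widetilde\Theta\Big(B\sqrt{mKT}+(\Delta m)^{\frac p{p+2}}(LT)^{\frac2{p+2}}\big(KQ^{-1/K}\big)^{\frac{2p}{p+2}}\Big).$$
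Here $B$ is the Lipschitz constant, $L$ is the peak constant and $\Delta$ is the cost of one forced observation. Thus $T^{2/3}$ is optimal for Lipschitz rewards unless $Q$ is exponential in $K$, smooth rewards admit $\sqrt T$ regret, and convex rewards admit the same rate as monotone ones. Even with a full description of the problem, no polynomial-time learner can improve the exponent $2/(p+2)$ unless $\mathsf{NP}=\mathsf{RP}$.

## 1. Introduction

A *combinatorial semi-bandit with an offline oracle* is an online problem in which each action involves up to $K$ of $m$ base arms, and its expected reward is a function of the unknown vector $\mu$ of arm means. The action set is too large to enumerate. The learner searches it through a solver that approximately maximizes the reward for a *given* mean vector.

The standard theory assumes that rewards are Lipschitz and monotone in $\mu$ (Chen et al., 2013; 2016; Wang & Chen, 2017). Monotonicity makes the solver easy to use: its answer at the upper confidence bounds is optimistic, which gives regret $\widetilde O(B\sqrt{mKT})$.

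Many objectives are not monotone. Examples include influence spread in the presence of a competitor, revenue minus cost, and the deviation of a total from a target. Zuo et al. (2022) raised the general non-monotone problem and gave three partial solutions:

- $\sqrt T$ Bayesian regret, given the correct prior;
- $\sqrt T$ frequentist regret, given an oracle that also optimizes over a confidence box;
- $T^{2/3}$ frequentist regret with the standard oracle.

This leaves open what regret the standard oracle permits in the general model. There are three obstacles to an answer. **(1)** The optimistic direction for each mean depends on the unknown optimal action. **(2)** Protecting against all directions inflates the confidence region and costs a factor $\sqrt K$. **(3)** There may be no optimistic direction at all, because the optimal reward can peak at $\mu$.

**Technical novelties.** For **(1)**, we move one coordinate at a time, both up and down, by $K$ confidence widths. One of these moves offsets the first-order error of all coordinates together, and it at most doubles the $\ell_1$ error bound.

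For **(2)**, we stop moving an arm once it has been observed often. Its observations are split into sealed batches, which are opened on a schedule fixed in advance. Each batch is unbiased when its window begins. Adaptivity can therefore bias only the few windows in which the arm changes its batch size.

For **(3)**, we prove that the obstacle cannot be avoided. A volume argument bounds the probability that any of $Q$ adaptive queries lands near the peak, and a reduction from satisfiability gives a computational counterpart.

We obtain the following results.

- The algorithm `Probe-and-Seal` attains the rate in the abstract with any $\alpha$-approximation oracle and arbitrarily correlated arms (Theorem 5.1).
- Every black-box learner incurs this regret, even with an exact oracle (Theorem 5.2).
- For $p<2$, there are explicit problems whose offline version is solvable in polynomial time, but for which any regret exponent below $2/(p+2)$ is NP-hard to attain (Theorem 5.3).

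## 2. Related Work

**Monotone problems.** The model is due to Chen et al. (2013; 2016). We use the Lipschitz condition of Wang & Chen (2017). Kveton et al. (2015) showed that $\sqrt{mKT}$ is the optimal rate for linear rewards, up to logarithms. Agarwal et al. (2023) gave an offline-to-online reduction for monotone stochastic optimization, which Hu & Ghuge (2026) and Zhuo & Nagarajan (2026) sharpened.

**Non-monotone problems.** The closest work is Zuo et al. (2022), described above. Harada et al. (2026) obtain $\sqrt T$ rates beyond monotonicity for stochastic optimization over product distributions. Expected objectives are multilinear in that setting, whereas we allow correlated arms and general functions of the means.

Combinatorial Thompson sampling does not need monotonicity. However, it needs an exact or specially structured oracle, and its bounds contain a term exponential in the action size (Wang & Chen, 2018; Perrault, 2022). Zhang & Combes (2021) show that it is not minimax optimal.

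**Tractable optimism.** Dani et al. (2008) replaced a confidence ellipsoid by an $\ell_1$ ball and optimized at its vertices, and our axis probes adapt this device. Lee & Oh (2025) switch between upper and lower confidence bounds to obtain optimism for multinomial logit choice. There the direction can be read from estimated item values, while here both directions must be tried.

Taking the best of many random parameters appears in Agrawal & Jia (2017). Sample splitting and subsampling in bandits go back to Auer (2002) and Baransi et al. (2014).

**Lower bounds.** Costly observations are a familiar source of $T^{2/3}$ regret (Cesa-Bianchi et al., 2006). In our problem that rate has a computational cause, since unlimited computation gives $\sqrt T$. Hazan & Koren (2016) prove oracle lower bounds in adversarial online learning, and Kane et al. (2022) embed satisfiability in reinforcement learning.

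## 3. Problem Setting

### 3.1. Semi-Bandits with an Offline Oracle

Each action $a\in\mathcal A$ has a set $S(a)\subseteq[m]$ with $|S(a)|\le K\le m$, and a reward function $r(a;\cdot):[0,1]^m\to\mathbb R_{\ge0}$.

In round $t$, the learner plays $a_t$. A random set $\tau_t\subseteq S(a_t)$ is triggered, and the learner observes outcomes $X_{t,i}\in[0,1]$ for $i\in\tau_t$. Given the past, the law of this feedback depends only on $a_t$, and
$$\Pr(i\in\tau_t\mid a_t=a)=\pi_i(a),\qquad \mathbb E[X_{t,i}\mid a_t=a,\ i\in\tau_t]=\mu_i .$$
Outcomes within a round may be arbitrarily dependent.

Given $q\in[0,1]^m$, the oracle returns an action $a$ and its value $r(a;q)$, with
$$r(a;q)\ge\alpha\sup_{a'}r(a';q),\qquad \alpha\in(0,1].$$
It may be randomized and may remember earlier queries, but it does not see the feedback. Let $a^\star$ maximize $r(\cdot\,;\mu)$, and write $r^\star=r(a^\star;\cdot)$ and $S^\star=S(a^\star)$. The regret is
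$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\alpha\, r^\star(\mu)-r(a_t;\mu)\big).$$

**Assumption 3.1 (Lipschitz rewards).** For all $a$ and $q$,
$$|r(a;q)-r(a;\mu)|\le B\sum_i\pi_i(a)\,|q_i-\mu_i|.$$

**Assumption 3.2 (Forced observations).** The learner knows actions $e_1,\dots,e_m$ with $\pi_i(e_i)=1$ and $r^\star(\mu)-r(e_i;\mu)\le\Delta$.

Explore-then-commit uses the same access to the arms. A learner is *black-box* if it learns about $\mathcal A$ and $r$ only through these actions and the oracle's answers, and plays only actions obtained in this way. It may inspect the entire reward function of any such action.

### 3.2. The Peak Exponent

Write $\|u\|_S=\sum_{i\in S}|u_i|$.

**Assumption 3.3 (Peak exponent).** There are $p\in[1,2]$, $L\ge0$ and an unknown $g\in[-B,B]^{S^\star}$ such that, for all $q\in[0,1]^m$,
$$r^\star(q)\ge r^\star(\mu)+\sum_{i\in S^\star}g_i(q_i-\mu_i)-L\|q-\mu\|_{S^\star}^{p}.$$

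**Remark 3.4.** With $p=1$, $L=B$ and $g=0$, this follows from Assumption 3.1. So it restricts nothing by itself, and larger $p$ or smaller $L$ describes an easier problem. Suppose $r^\star$ is a differentiable function of the coordinates in $S^\star$, with partial derivatives bounded by $B$.

- If $r^\star$ is convex, we may take $L=0$.
- If its second partial derivatives are bounded by $2L$, we may take $p=2$.
- If it is multilinear, we may take $p=2$ and $L=B$.

The learner knows $m,K,T,p,L$ and $\Delta$. We write $\iota=\log(5mT^2)$ and let $\mathrm{clip}$ denote projection onto $[0,1]$. The notation $\widetilde O$ hides powers of $\iota$.

## 4. Algorithm

`Probe-and-Seal` calls the oracle on a set of *probes* and plays the answer of highest value. Its *axis mode* (Steps 1–4) uses polynomially many calls. Its *box mode* (Steps 1 and 5) is for budgets exponential in $K$.

> **Algorithm 1** `Probe-and-Seal`
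>
> **Inputs:** a mode, a power of two $n$, and, in box mode, $\theta\in(0,1]$.
>
> 1. Play each $e_i$ for $n$ rounds. Keep the outcomes of arm $i$ as its first $n$ *open* observations.
> 2. In each remaining round $t$, called a *main round*:
>    - If $t$ is an update round, build the probe set $\mathcal P_t$ and call the oracle on every probe. Let $(q_t,a_t)$ be the probe and answer with the largest $r(a;q)$. Otherwise keep the previous $\mathcal P_t$, $q_t$ and $a_t$.
>    - Play $a_t$. Store the feedback under a random label in axis mode, or as open in box mode.

**Step 1. Open estimates.** Let $N_i(t)$ be the number of open observations of arm $i$ before round $t$. Let $\bar N_i(t)$ be the largest power of two not exceeding it. Define $x_i(t)$ as the mean of the first $\bar N_i(t)$ open observations, and set
$$w_i(t)=\sqrt{\iota/\bar N_i(t)}.$$
The first main round is an update round, and so is every round in which some $\bar N_i$ changes.

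**Step 2. Sealed batches.** Choose powers of two $\Lambda\in[KT/m,\,2KT/m)$ and $\kappa\in[K^2,2K^2)$. Let $\mathcal C=\{1,2,4,\dots,\kappa\}$ and $J=|\mathcal C|\le2+2\log_2K$.

For each $c\in\mathcal C$, split the main rounds into $c$ consecutive *windows* $I_{c,1},\dots,I_{c,c}$, each of length at most $2T/c$. The first round of every window is also an update round.

Each main round receives an independent label. The label is "open" with probability $1/2$, and it is $(c,k)$ with probability $1/(2Jc)$ for each $c\in\mathcal C$ and $k\in[c]$. All feedback from a round shares its label, which is what allows correlated arms. The *batch* $(c,k)$ of arm $i$ consists of its first
$$b_c=\lceil\Lambda/(8Jc^2)\rceil$$
observations with that label. It is read only during $I_{c,k}$.

**Step 3. The center.** Arm $i$ is *young* if $\bar N_i(t)<\Lambda/\kappa$. Otherwise it is *old*, and its *class* is $c=\max\{1,\Lambda/\bar N_i(t)\}\in\mathcal C$. At each update round we compute a center $z=z(t)$, and we keep it until the next update.

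- For an old arm of class $c$ and $t\in I_{c,k}$, let $z_i$ be the sum of its batch $(c,k)$ divided by $b_c$. Missing observations count as $0$.
- For a young arm, let $z_i=0$ if $x_i\le4K^2w_i^2$, let $z_i=1$ if $x_i\ge1-4K^2w_i^2$, and let $z_i=x_i$ otherwise.

**Step 4. Two-sided axis probes.** The set $\mathcal P_t$ contains $z$. For every young arm $i$, it also contains the two vectors obtained from $z$ by replacing $z_i$ with $\mathrm{clip}(z_i\pm Kw_i)$.

**Step 5. Random box probes.** In box mode, $\mathcal P_t$ consists of $\lceil\iota(4/\theta)^K\rceil$ independent vectors. Each has coordinates $\mathrm{clip}(x_i+U_i)$, with $U_i$ independent and uniform on $[-2w_i,2w_i]$.

## 5. Main Results

Define
$$\Phi(\theta)=(\Delta m)^{\frac p{p+2}}(LT)^{\frac2{p+2}}(\theta K)^{\frac{2p}{p+2}},\qquad Q_0=(2m+1)(m\log_2T+4K^2).$$
Throughout, $T_0$ is a sufficiently large fixed polynomial in $m$, $B/\Delta$, $\Delta/B$ and $L/\Delta$. It does not depend on $Q$.

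### 5.1. Regret with a Budget of Oracle Calls

**Theorem 5.1 (Upper bound).** Let Assumptions 3.1–3.3 hold, with $T\ge T_0$ and $Q\ge Q_0$. With the inputs specified in Appendix A.5, `Probe-and-Seal` makes at most $Q$ oracle calls in total, and
$$\mathrm{Reg}(T)=\widetilde O\Big(B\sqrt{mKT}+\Phi\big((m/Q)^{1/K}\big)\Big).$$

**Theorem 5.2 (Lower bound).** Let $m\ge2K$, $L\le B$, $T\ge T_0$ and $Q\ge1$. For every black-box learner that makes at most $Q$ calls, there is an instance satisfying Assumptions 3.1–3.3, with an exact oracle ($\alpha=1$), on which
$$\mathrm{Reg}(T)=\Omega\Big(B\sqrt{mKT}+\Phi\big(Q^{-1/K}\big)\Big).$$

**Discussion of Theorems 5.1 and 5.2.** The proofs are in Appendices A and B. Apart from logarithms, the bounds differ by at most $m^{1/K}$, which is at most $e$ when $K\ge\log m$. For such $K$ and for $Q_0\le Q\le2^{O(K)}$, the optimal rates are as follows.

| Rewards | Optimal regret, up to logarithms |
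|---|---|
| Lipschitz ($p=1$, $L=B$) | $(\Delta m)^{1/3}(BKT)^{2/3}$ |
| $p=2$ | $B\sqrt{mKT}+K\sqrt{L\Delta mT}$ |
| $L=0$, including convex rewards | $B\sqrt{mKT}$ |

Larger budgets help slowly. With the other parameters fixed, reaching $\sqrt T$ regret takes about $T^{K(2-p)/(4p)}$ calls, which is $T^{K/4}$ for Lipschitz rewards.

### 5.2. Technical Comparisons to Related Work

**Comparison to Zuo et al. (2022).** Under the Lipschitz condition alone, their $T^{2/3}$ rate cannot be improved without exponentially many calls. Theorem 5.1 improves it for every $p>1$, using only the standard oracle.

**Comparison to Thompson sampling.** The exponential lower bounds of Wang & Chen (2018) and Zhang & Combes (2021) concern one algorithm. For non-monotone Lipschitz rewards, Theorem 5.2 applies to every black-box learner. In particular, one call per round forces $T^{2/3}$ regret whenever $T_0\le T\le e^K$.

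**Comparison to Dani et al. (2008).** Applying axis probes to every arm would give the term $BK\sqrt{mT}$, with the square-root loss familiar from their $\ell_1$ relaxation. The sealed batches remove this loss.

### 5.3. Learners with a Full Problem Description

A learner that reads the problem description is not covered by Theorem 5.2. It still cannot improve the exponent efficiently.

**Theorem 5.3 (Hardness).** Fix a rational $p\in[1,2)$. There is an explicit family of problems with independent Bernoulli arms, $K=m$ and $B=L=\Delta=1$, such that:

1. Assumptions 3.1–3.3 hold for every $\mu$, and all rewards are continuously differentiable with $(p-1)$-Hölder partial derivatives.
2. An exact oracle runs in polynomial time.
3. Unless $\mathsf{NP}=\mathsf{RP}$, there are no constants $A,\eta>0$ for which some learner, running in time polynomial in $T$ and the description length, always has regret at most $m^AT^{\frac2{p+2}-\eta}$.

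**Discussion of Theorem 5.3.** The proof is in Appendix C. On this family, Theorem 5.1 attains the exponent $2/(p+2)$ in polynomial time, and the exponent $1/2$ with unlimited computation. The gap between them is therefore computational, even though offline optimization is easy.

## 6. Conclusion

Without monotonicity, the regret attainable with an offline oracle is determined by how sharply the optimal reward can peak at the true means. We gave matching bounds in terms of the oracle budget, and showed that the same exponent of $T$ limits all polynomial-time learners.

Our algorithm needs $p$ and $L$ as inputs. The dependence on $K$ is tight for the class defined by Assumption 3.3, which for $p=1$ and $L=B$ is the whole Lipschitz class. For $p>1$, we do not know whether smoothness at every point allows a better power of $K$.

# Appendix

## A. Proof of Theorem 5.1

### A.1. Notation and the Good Event

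For a main round $t$, define
$$P_t=r^\star(\mu)-\max_{q\in\mathcal P_t}r^\star(q),\qquad O_t=r(a_t;q_t)-r(a_t;\mu).$$
The oracle guarantee and the selection rule give $r(a_t;q_t)\ge\alpha\max_{q\in\mathcal P_t}r^\star(q)$. The initial rounds cost at most $\Delta mn$. Hence, in both modes,
$$\mathrm{Reg}(T)\le\Delta mn+\alpha\,\mathbb E\sum_tP_t+\mathbb E\sum_tO_t. \tag{1}$$
Sums over $t$ run over the main rounds. By Assumption 3.1, we always have $P_t\le BK$ and $O_t\le BK$.

The rest of Sections A.1–A.3 concerns axis mode, under the condition
$$144K^4\iota\le n\le\frac{T}{32JmK^3}. \tag{2}$$
Set $w_0=\sqrt{\iota/n}$ and $v=\sqrt{8J\iota/\Lambda}$. Condition (2) and the choices of $\Lambda$ and $\kappa$ imply
$$n\le\frac{\Lambda}{8J\kappa^2},\qquad \kappa v\le w_0\le\frac1{12K^2},\qquad KTv\le\sqrt{8J\iota\, mKT}. \tag{3}$$

**Lemma A.1.** There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold for all arms $i$ and main rounds $t$.

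1. $|x_i(t)-\mu_i|\le w_i(t)\sqrt{2\mu_i(1-\mu_i)}+w_i(t)^2$.
2. If $i$ has class $c$ in round $t$, then each of its batches $(c,k)$ is complete before $t$, and its mean is within $cv$ of $\mu_i$.

*Proof.* Successive observations of arm $i$ with a fixed label lie in $[0,1]$ and have conditional mean $\mu_i$. Their conditional moment generating functions are therefore dominated by that of a Bernoulli$(\mu_i)$ variable. We extend any sequence that ends early by artificial terms with the same properties.

For each arm and sample size, Bernstein's inequality gives part 1 with failure probability at most $2e^{-\iota}$. For each batch, Hoeffding's inequality places the mean of $b_c$ observations within $\sqrt{\iota/b_c}\le cv$ of $\mu_i$, with failure probability at most $2e^{-\iota}$.

It remains to show completeness. Consider the main rounds in which $i$ is triggered and the label is open or $(c,k)$. A round's label is independent of the past and of that round's feedback. So, along this subsequence, the labels equal $(c,k)$ independently with probability $1/(1+Jc)$.

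If $i$ has class $c$, the subsequence already has at least $\Lambda/c-n\ge\Lambda/(2c)$ terms. Among its first $\Lambda/(2c)$ terms, the number labeled $(c,k)$ has mean at least $\Lambda/(4Jc^2)\ge2n$. By Chernoff's bound, this number is at least $b_c$, except with probability $e^{-n/4}\le e^{-\iota}$.

There are at most $T$ sample sizes and at most $2\kappa\le T$ labels. The total failure probability is at most $5mTe^{-\iota}=1/T$. ∎

### A.2. Optimism

The rounding in Step 3 ensures that clipping does not spoil the probes.

**Lemma A.2.** On $\mathcal E$, every young arm satisfies $|z_i-\mu_i|\le w_i$ and $z_i+K(\mu_i-z_i)\in[0,1]$.

*Proof.* Drop the index $i$, and recall that $w\le w_0\le1/(12K^2)$.

Suppose $x\le4K^2w^2$, so that $z=0$. Lemma A.1 gives
$$\mu\le x+w\sqrt{2\mu}+w^2\le x+\mu/2+2w^2.$$
Thus $\mu\le12K^2w^2\le w$ and $K\mu\le1$, which proves both claims. The case $x\ge1-4K^2w^2$ is symmetric.

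Otherwise $z=x$, and $|x-\mu|\le w/\sqrt2+w^2\le w$. By symmetry, assume $\mu\le x$. Since $w<\sqrt x/(2K)$,
$$x-\mu\le w\sqrt{2x}+w^2\le x\Big(\frac1{\sqrt2K}+\frac1{4K^2}\Big)\le\frac xK .$$
Hence $x+K(\mu-x)\in[0,x]$. ∎

Define the first-order error of the old arms,
$$Z_t=\sum_{i\in S^\star:\ i\text{ old at }t}g_i\,(z_i(t)-\mu_i).$$

**Lemma A.3.** On $\mathcal E$, every main round satisfies $P_t\le-Z_t+L(2Kw_0)^p$.

*Proof.* Let $Y$ be the set of young arms in $S^\star$, and put $d_i=g_i(\mu_i-z_i)$ for $i\in Y$. We first find a probe $q$ with
$$\sum_{i\in Y}g_i(q_i-\mu_i)\ge0. \tag{4}$$
If no $d_i$ is positive, take $q=z$.

Otherwise, let $j$ maximize $d_j$, and take the probe that moves $z_j$ toward $\mu_j$. By Lemma A.2, the point $z_j+K(\mu_j-z_j)$ lies in $[0,1]$ and within $Kw_j$ of $z_j$. So the move has length at least $K|\mu_j-z_j|$, even after clipping. Its sign is that of $g_j$, because $d_j>0$. Therefore
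$$g_j(q_j-z_j)\ge Kd_j\ge\sum_{i\in Y}d_i,$$
which is (4).

By Lemmas A.1 and A.2 and by (3), every coordinate of $z$ is within $w_0$ of $\mu$. Hence $\|q-\mu\|_{S^\star}\le2Kw_0$. The probe agrees with $z$ on old arms, so Assumption 3.3 and (4) give
$$r^\star(q)\ge r^\star(\mu)+Z_t-L(2Kw_0)^p.\qquad∎$$

### A.3. Bounds on the Bias and the Estimation Error

**Lemma A.4 (Bias of sealed batches).** For every arm $i$, the sum
$$V_i=\sum_t\mathbf 1\{i\text{ old at }t\}\,(z_i(t)-\mu_i)$$
satisfies $|\mathbb EV_i|\le4JTv+2J$.

*Proof.* Let $u_{c,k}$ be the first round of $I_{c,k}$. Let $\xi_{c,k}$ be $1/b_c$ times the sum of $X_{t,i}-\mu_i$ over the observations that entered batch $(c,k)$ of arm $i$ before $u_{c,k}$. We compare $V_i$ with a sum in which the class is fixed at the start of each window:
$$W_i=\sum_{c\in\mathcal C}\sum_{k=1}^c|I_{c,k}|\ \mathbf 1\{i\text{ has class }c\text{ at }u_{c,k}\}\ \xi_{c,k}.$$

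*The sum $W_i$ has mean zero.* Represent the feedback in round $t$ as a function of $a_t$ and an independent uniform variable $\omega_t$. Fix $(c,k)$. Let $\mathcal G$ be generated by all labels, the oracle's randomness, and the variables $\omega_t$ of all rounds not labeled $(c,k)$, including the initial rounds.

Feedback labeled $(c,k)$ is not used before $u_{c,k}$, even in the counts $N_i$. By induction on the round, all actions before $u_{c,k}$ are $\mathcal G$-measurable, and so is the class of $i$ at $u_{c,k}$. Given $\mathcal G$, the remaining $\omega_t$ are still independent and uniform.

Now $b_c\xi_{c,k}$ is a sum, over rounds $t<u_{c,k}$ labeled $(c,k)$, of the terms
$$\mathbf 1\{\text{the batch is incomplete before }t\}\ \mathbf 1\{i\in\tau_t\}\,(X_{t,i}-\mu_i).$$
Each term has mean zero given $\mathcal G$ and the earlier feedback. Thus $\mathbb E[\xi_{c,k}\mid\mathcal G]=0$, and $\mathbb EW_i=0$.

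*The two sums are close.* Work on $\mathcal E$ and fix $c$. Since $N_i$ is nondecreasing, the rounds in which $i$ has class $c$ form an interval. All but at most two of the windows $I_{c,k}$ lie inside this interval or are disjoint from it.

For a window inside the interval, the batch is complete at $u_{c,k}$, so $z_i(t)-\mu_i=\xi_{c,k}$ throughout. The class-$c$ contributions to $V_i$ and $W_i$ then agree. For a disjoint window, both contributions vanish. For each of the other windows, they differ by at most $|I_{c,k}|\cdot cv\le2Tv$.

Summing over $c$ gives $|V_i-W_i|\le4JTv$ on $\mathcal E$. We always have $|V_i-W_i|\le(J+1)T$, and $\Pr(\mathcal E^c)\le1/T$. The claim follows. ∎

**Lemma A.5 (Estimation error).** $\mathbb E\sum_tO_t\le9JBKTv+BK$.

*Proof.* Let $\beta_i(t)=2Kw_i(t)$ if $i$ is young, and $\beta_i(t)=cv$ if $i$ has class $c$. On $\mathcal E$ we have $|q_{t,i}-\mu_i|\le\beta_i(t)$. Assumption 3.1 gives
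$$\mathbb E\sum_tO_t\le B\,\mathbb E\sum_{t,i}\pi_i(a_t)\beta_i(t)+BK.$$

The terms of class $1$ contribute at most $KTv$ to the double sum. For the other terms, note that $\beta_i(t)$ is determined before the round is played. We may therefore replace $\pi_i(a_t)$ by $2\cdot\mathbf 1\{i\in\tau_t,\ t\text{ open}\}$ inside the expectation.

Now sum $\beta_i$ over the open observations of a fixed arm. While the arm is young, the sum is at most
$$\sum_{1\le N<\Lambda/\kappa}2K\sqrt{2\iota/N}\le4K\sqrt{2\iota\Lambda/\kappa}\le2\Lambda v .$$
Each class $c\ge2$ lasts for at most $\Lambda/c$ open observations, so it contributes at most $\Lambda v$. Using $m\Lambda\le2KT$, the expected double sum is at most
$$KTv+2m(J+1)\Lambda v\le9JKTv.\qquad∎$$

### A.4. Regret of the Two Modes

**Proposition A.6 (Axis mode).** Under (2), axis mode makes at most $Q_0$ calls, and
$$\mathrm{Reg}(T)\le\Delta mn+4LT\,(K^2\iota/n)^{p/2}+42BJ^{3/2}\sqrt{\iota\, mKT}.$$

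*Proof.* There are at most $m\log_2T+2\kappa$ update rounds, and each uses at most $2m+1$ probes.

Since $P_t\le BK$ and $|Z_t|\le BK$, Lemma A.3 shows that, on every outcome,
$$P_t\le-Z_t+L(2Kw_0)^p+2BK\,\mathbf 1_{\mathcal E^c}.$$
Also $\sum_tZ_t=\sum_{i\in S^\star}g_iV_i$. Lemma A.4 then gives
$$\mathbb E\sum_tP_t\le4JBKTv+2JBK+LT(2Kw_0)^p+2BK.$$
Substitute this bound and Lemma A.5 into (1), using $\alpha\le1$. The terms containing $B$ total at most $13JBKTv+5JBK$. Apply (3) and $K\le\sqrt{mKT}$ to finish. ∎

**Proposition A.7 (Box mode).** Box mode makes at most $2\iota(1+m\log_2T)(4/\theta)^K$ calls, and
$$\mathrm{Reg}(T)\le\Delta mn+LT\,(\theta^2K^2\iota/n)^{p/2}+11B\sqrt{\iota\, mKT}.$$

*Proof.* There are at most $1+m\log_2T$ update rounds, which gives the number of calls. By Hoeffding's inequality, $|x_i(t)-\mu_i|\le w_i(t)$ for all $i$ and $t$, except with probability $2mTe^{-2\iota}$.

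Consider an update round at which these inequalities hold. For $i\in S^\star$, let $\sigma_i\in\{-1,1\}$ satisfy $\sigma_ig_i\ge0$. The interval $\mu_i+\sigma_i[0,\theta w_i]$ lies in $[x_i-2w_i,\,x_i+2w_i]$, so it contains $x_i+U_i$ with probability $\theta/4$. Clipping keeps a point inside this interval, because $\mu_i\in[0,1]$.

Thus, with probability at least $(\theta/4)^K$, a given probe $q$ satisfies
$$g_i(q_i-\mu_i)\ge0\quad\text{and}\quad|q_i-\mu_i|\le\theta\sqrt{\iota/n}\qquad\text{for all }i\in S^\star .$$
Some probe does so, except with probability $e^{-\iota}$. In that case Assumption 3.3 gives $P_t\le L(\theta^2K^2\iota/n)^{p/2}$ until the next update. All the failure events together have probability at most $1/T$, and they cost at most $2BK$ in expectation.

Outside these events, $|q_{t,i}-\mu_i|\le3w_i(t)$. Let $T_i$ be the number of main rounds that trigger $i$, so that $\sum_iT_i\le KT$. Then
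$$3B\,\mathbb E\sum_{t,i}\pi_i(a_t)w_i(t)\le6B\sqrt{2\iota}\ \mathbb E\sum_i\sqrt{T_i}\le6B\sqrt{2\iota\, mKT}.$$
Substituting into (1) proves the bound. ∎

### A.5. Proof of Theorem 5.1

Let $n(\theta)=\Phi(\theta)/(\Delta m)$. For $L>0$ and $\theta\le1$, direct calculation gives
$$LT(\theta K)^p\,n(\theta)^{-p/2}=\Phi(\theta),\qquad n(\theta)\le\max\Big\{1,\Big(\frac{LK^2T}{\Delta m}\Big)^{2/3}\Big\}. \tag{5}$$
For $L=0$, both $n(\theta)$ and the terms containing $L$ vanish.

Set
$$\theta_0=4\big(2\iota(1+m\log_2T)/Q\big)^{1/K},\qquad \theta=\min\{1,\theta_0\}.$$
Use box mode if $\theta_0\le1$, and axis mode otherwise. Let $n$ be the smallest power of two that is at least $\max\{n(\theta),144K^4\iota\}$. By (5), condition (2) holds for $T\ge T_0$.

Propositions A.6 and A.7 show that the chosen mode makes at most $Q$ calls, and that
$$\mathrm{Reg}(T)\le(2+4\iota)\Phi(\theta)+288\Delta mK^4\iota+42BJ^{3/2}\sqrt{\iota\, mKT}.$$
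The middle term is $\widetilde O(B\sqrt{mKT})$ once $T\ge(\Delta/B)^2mK^7$. Finally, $\theta=\widetilde O((m/Q)^{1/K})$. ∎

## B. Proof of Theorem 5.2

Let $d=\lfloor m/K\rfloor\ge\max\{2,\,m/(2K)\}$, and fix disjoint blocks $G_1,\dots,G_d$ of $K$ arms each. It suffices to prove the two terms of the bound separately.

### B.1. Construction of the Hidden Peak

Set $\theta=Q^{-1/K}$ and $n=n(\theta)$, which need not be an integer. In Sections B.1 and B.2, assume $n\ge K^2$. Define
$$\rho=\frac{\theta K}{64\sqrt n}\le\frac1{64},\qquad \varepsilon=L\rho^p .$$
By (5), $\varepsilon T=64^{-p}\Phi(\theta)=64^{-p}\Delta mn$. Also $mn\le T$ for $T\ge T_0$, so $\varepsilon\le\Delta/2$.

The arms are independent Bernoulli variables with means $\mu$. The *null instance* has two kinds of action:

- an action $o$, which triggers nothing and has constant reward $\Delta$;
- actions $e_i$, which trigger only arm $i$ and have constant reward $\Delta/2$.

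Its oracle always returns $o$. *Instance $j$* has one further action $h$, which triggers all of $G_j$ and has reward
$$r(h;q)=\Delta+\varepsilon-\min\{L\|q-\mu\|_{G_j}^p,\ 2\varepsilon\}.$$
Its oracle returns $h$ if $\|q-\mu\|_{G_j}<\rho$, and $o$ otherwise. Both oracles are exact.

The null instance clearly satisfies the assumptions. In instance $j$, the optimal action is $h$. Assumption 3.2 holds because $\varepsilon+\Delta/2\le\Delta$, and Assumption 3.3 holds with $g=0$. The map $u\mapsto\min\{Lu^p,2\varepsilon\}$ has slope at most $pL(2\rho)^{p-1}\le L\le B$, where we used $2\rho\le1/e$. So Assumption 3.1 holds too.

### B.2. The Probability of Finding the Peak

We use the following bound on the Krichevsky–Trofimov mixture (Willems et al., 1995, Lemma 1). Let $\nu$ be the Beta$(\frac12,\frac12)$ law. For integers $0\le s\le N$,
$$\max_{y\in[0,1]}y^s(1-y)^{N-s}\le2\sqrt{N+1}\int y^s(1-y)^{N-s}\,d\nu(y). \tag{6}$$

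Draw $\mu$ uniformly from $[0,1]^m$, and run the learner on the null instance. Let $F_j$ be the number of plays of actions $e_i$ with $i\in G_j$. Let $H_j$ be the event that some query satisfies $\|q-\mu\|_{G_j}<\rho$.

**Lemma B.1.** $\Pr(H_j,\ F_j\le Kn)\le1/4$.

*Proof.* Condition on the learner's randomness and on all means and outcomes outside $G_j$. The run is then a deterministic decision tree over the outcomes of arms in $G_j$.

Suppose a leaf $\ell$ contains $N_i$ observations of arm $i$, of which $s_i$ equal one. Its likelihood is
$$f_\ell(y)=\prod_{i\in G_j}y_i^{s_i}(1-y_i)^{N_i-s_i}.$$
The leaf determines all queries. At this leaf, $H_j$ therefore confines $\mu_{G_j}$ to a union of at most $Q$ balls of $\ell_1$ radius $\rho$. Their total volume is at most
$$Q(2\rho)^K/K!\le Q(2e\rho/K)^K.$$

If $\sum_iN_i\le Kn$, then (6) and the AM–GM inequality give
$$\max f_\ell\le(2\sqrt{n+1})^K\int f_\ell\,d\nu^{\otimes K}.$$
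These integrals are the leaf probabilities under the prior $\nu^{\otimes K}$, so they sum to at most one. Summing over the leaves with $F_j\le Kn$ and using $n\ge1$,
$$\Pr(H_j,\ F_j\le Kn)\le Q\Big(\frac{4e\rho\sqrt{n+1}}K\Big)^K\le Q\Big(\frac{16\rho\sqrt n}K\Big)^K=4^{-K}.\qquad∎$$

### B.3. Proof of Theorem 5.2

*The term $B\sqrt{mKT}$.* We use the block construction of Kveton et al. (2015). All arms of $G_j$ share one Bernoulli outcome. Action $j$ triggers $G_j$, has reward $B\sum_{i\in G_j}q_i$, and serves as $e_i$ for $i\in G_j$. This is a $d$-armed bandit with rewards scaled by $BK$. Its exact oracle does not depend on $\mu$.

Auer et al. (2002, Theorem 5.1 and its proof) show the following for $T\ge d\ge2$. Every algorithm has regret at least $\sqrt{dT}/20$ on some Bernoulli bandit with one mean equal to $\frac12+\frac14\sqrt{d/T}$ and all others equal to $\frac12$.

Give each arm outside the blocks the outcome $0$ and an action $e_i$ of constant reward $BK/2$. Such an action is no better than playing a block and discarding the feedback. Assumptions 3.1 and 3.3 hold by linearity, and Assumption 3.2 holds for $T\ge(B/\Delta)^2mK$. The regret is at least
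$$BK\sqrt{dT}/20\ge B\sqrt{mKT}/30.$$

*The term $\Phi(\theta)$.* If $n<K^2$, then $\Phi(\theta)\le\Delta mK^2\le B\sqrt{mKT}$ for $T\ge T_0$, and the first term suffices. Otherwise, use the construction of Section B.1 and distinguish two cases.

**Case (i): $\mathbb EF_j\ge Kn/4$ for every $j$.** The regret on the null instance, averaged over $\mu$, is at least
$$\frac\Delta2\cdot\frac{dKn}4\ge\frac{\Delta mn}{16}=\frac{\Phi(\theta)}{16}.$$

**Case (ii): $\mathbb EF_j<Kn/4$ for some $j$.** Markov's inequality and Lemma B.1 give $\Pr(H_j)\le1/2$. Couple the null instance and instance $j$ using the same means, outcomes and learner randomness. Outside $H_j$, the two runs coincide, so the learner never obtains $h$ and loses at least $\varepsilon$ in every round. Regret is nonnegative in all rounds because $\alpha=1$. Hence the regret on instance $j$, averaged over $\mu$, is at least
$$\varepsilon T/2\ge\Phi(\theta)/8192.$$

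In either case, some fixed $\mu$ has regret at least the average. ∎

## C. Proof of Theorem 5.3

### C.1. Construction

A problem is specified by a 3-CNF formula $\varphi$ on $m\ge2$ variables and a number $\rho=2^{-k}\le1/8$. Let $\lambda$ be the power of two in $(\rho^{p-1}/4,\ \rho^{p-1}/2]$, and put $\varepsilon=\lambda\rho/2>\rho^p/8$. Define
$$\psi(u)=\begin{cases}u^2/(2\rho),&|u|\le\rho,\\ |u|-\rho/2,&|u|>\rho.\end{cases}$$

The action $o$ triggers nothing and has reward $m$. The action $e_i$ triggers arm $i$ and has reward $m-\frac12$. For each satisfying assignment $s\in\{-1,1\}^m$, there is an action $h_s$ that triggers all arms and has reward
$$r(h_s;q)=m+\varepsilon-\lambda\sum_{i=1}^m\psi\big(q_i-\tfrac12-\rho s_i\big).$$

*Part 1.* The rewards are nonnegative. Since $|\psi'|\le1$ and $\lambda\le1/2$, Assumption 3.1 holds with $B=1$. The gap of each $e_i$ is at most $\frac12+\varepsilon\le1$. Moreover,
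$$\lambda|\psi'(u)-\psi'(u')|\le\lambda\min\{|u-u'|/\rho,\ 2\}\le|u-u'|^{p-1}.$$
So the first-order Taylor remainder of every reward, at every point, is at most $\sum_i|\delta_i|^p\le\|\delta\|_1^p$ for a displacement $\delta$. This gives Assumption 3.3 with $L=1$.

*Part 2.* If $r(h_s;q)>m$, then every summand $\psi(\cdot)$ is below $\rho/2$. Hence $|q_i-\frac12-\rho s_i|<\rho$ for all $i$, which forces $s=\operatorname{sign}(q-\frac12)$. An exact oracle checks whether this one assignment satisfies $\varphi$. If it does, the oracle returns the better of $h_s$ and $o$. Otherwise it returns $o$. For rational $q$, this takes polynomial time.

### C.2. The Reduction

Suppose a learner as in part 3 exists. We may assume that $A$ is an integer and that $\eta<1/2$ is rational. Given $\varphi$, set
$$T=\big\lceil(8192\,m^{2A})^{1/\eta}\big\rceil,\qquad R=m^AT^{\frac2{p+2}-\eta},$$
and choose the power of two $\rho$ with $1/(16\sqrt R)<\rho\le1/(8\sqrt R)$.

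Run the learner with all means equal to $1/2$, which requires only fair coins. Stop and accept as soon as it selects some $h_s$ with $s$ satisfying $\varphi$. Reject if this does not happen within $T$ rounds. The procedure takes polynomial time and never accepts an unsatisfiable formula.

Now suppose $s$ satisfies $\varphi$. Let $\mathbb P_0$ be the law of the stopped run above, and let $\mathbb P_s$ be its law when the means are $\mu_i=\frac12+\rho s_i$.

Under the means $\frac12+\rho s_i$, a run that never accepts loses at least $\varepsilon$ per round. The regret guarantee gives
$$\mathbb P_s(\text{reject})\le\frac R{\varepsilon T}\le\frac{2048\,R^{1+p/2}}T\le2048\,m^{2A}T^{-\eta}\le\frac14 .$$

Under the means $1/2$, the action $o$ is optimal and each play of an $e_i$ costs $1/2$. So the expected number of such plays is at most $2R$. They provide the only observations before the run stops. By the chain rule,
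$$\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le2R\cdot\Big(-\tfrac12\log(1-4\rho^2)\Big)\le8R\rho^2\le\frac18 .$$
Pinsker's inequality bounds the total variation distance by $1/4$. Therefore $\mathbb P_0(\text{accept})\ge1/2$. This places 3-SAT in $\mathsf{RP}$, so $\mathsf{NP}=\mathsf{RP}$. ∎
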